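# How Hard is Safe Bribery with Few Candidates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bribery is safe if it elects the briber's favourite candidate when all bribed voters comply, and elects nobody worse than the original winner when only some of them do. Karia, Mallick and Dey introduced this notion and showed that finding a safe bribery is in XP for the number $m$ of candidates. Assuming the Exponential Time Hypothesis (ETH), we determine the optimal dependence on $m$ for Safe \$Bribery under four common rules. It is $2^{2^{\Theta(m)}}$ for simplified Bucklin, $2^{2^{\Theta(m\log m)}}$ for Borda and maximin, and $2^{2^{\Theta(m^2)}}$ for Copeland. The algorithms allow arbitrary prices, and the lower bounds hold with unit prices. For the same rules, finding an ordinary bribery and checking the safety of a given one each take only single-exponential time. We also show that Safe Shift Bribery is fixed-parameter tractable for Borda, Copeland and maximin. Under ETH it needs doubly exponential time for the last two, whereas for Borda with nondecreasing prices single-exponential time suffices.

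## 1 Introduction

Elections typically have many voters and few candidates, and outside agents often try to influence them. Bribery problems model such influence, including legitimate campaigning. In \$Bribery, the briber pays a voter's price and dictates her whole vote [7]. In Shift Bribery, the briber pays to move her favourite candidate upwards [6].

A briber can rarely enforce her instructions, and partial compliance can hurt her. Suppose that $w$, $x$ and $c$ have 7, 6 and 3 plurality votes, and that the briber ranks $c\succ w\succ x$. Persuading four supporters of $w$ to vote for $c$ elects $c$. If only two of them follow through, $x$ wins. Karia, Mallick and Dey [13] call a successful bribery *safe* if no pattern of compliance elects a candidate whom the briber ranks below the original winner. They show that finding a safe bribery is in XP for the number $m$ of candidates. From their classification into polynomial and NP-hard cases, they conclude that safety often adds little computational cost.

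The dependence on $m$ has been a central question for ordinary bribery. The first fixed-parameter algorithms used integer programs with variables for all $m!$ possible votes, and took doubly exponential time. Replacing them became a prominent challenge [2]. Knop, Koutecký and Mnich [15] obtained single-exponential algorithms for Borda, Bucklin, maximin and Copeland.

We show that, under ETH, no such improvement is possible for safe bribery, and we find the exact order of the second exponent. Section 2 defines the problems. Section 3.1 gives the algorithms, Section 3.2 proves NP-hardness with at most logarithmically many candidates, and Section 4 proves the running time lower bounds.

### 1.1 Contribution

We write $O^*(\cdot)$ to suppress factors polynomial in the input length. Our main result is the following.

**Theorem 1.** *Let $\gamma(m)=m$ for simplified Bucklin, $\gamma(m)=m\log m$ for Borda and maximin, and $\gamma(m)=m^2$ for Copeland. For each of these rules, Safe \$Bribery with arbitrary prices can be solved in time $O^*(2^{2^{O(\gamma(m))}})$. Under ETH, it cannot be solved in time $O^*(2^{2^{o(\gamma(m))}})$, even if all prices are 1.*

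| Voting rule | \$Bribery and \$Bribery Is Safe | Safe \$Bribery |
|---|---|---|
| $k$-approval, $k$-veto ($k$ fixed) | $2^{\mathrm{poly}(m)}$ | $2^{\mathrm{poly}(m)}$ |
| Simplified Bucklin | $2^{\mathrm{poly}(m)}$ | $2^{2^{\Theta(m)}}$ |
| Borda, maximin | $2^{\mathrm{poly}(m)}$ | $2^{2^{\Theta(m\log m)}}$ |
| Copeland | $2^{\mathrm{poly}(m)}$ | $2^{2^{\Theta(m^2)}}$ |

*Table 1. Dependence on $m$ for \$Bribery (Observation 7, Corollaries 10 and 20, Theorem 23). Entries $2^{\mathrm{poly}(m)}$ are upper bounds. Lower bounds assume ETH.*

| Voting rule | Upper bound | Excluded under ETH |
|---|---|---|
| Borda, nondecreasing prices | $2^{\mathrm{poly}(m)}$ | – |
| Copeland, maximin | $2^{2^{O(m\log m)}}$ | $2^{2^{o(m)}}$ |

*Table 2. Dependence on $m$ for Safe Shift Bribery (Theorem 11, Corollaries 10 and 20).*

Thus, under ETH, safety costs a full exponential for the four rules of Theorem 1. For Borda and maximin, exponential dependence on a power of $m!$ is unavoidable. For Copeland, even time $O^*(2^{\mathrm{poly}(m!)})$ is impossible.

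All upper bounds in the last column of Table 1 come from one algorithm. We describe a rule by polyhedra on which the winner is constant. The algorithm is exponential in the number of polyhedra and in the number of votes that one polyhedron distinguishes. The Borda bound shows that the second dependence is necessary, and the Copeland bound shows that the first is.

### 1.2 Related Work

Slinko and White [21] introduced safety for manipulation, and Hazon and Elkind [11] studied its complexity. The closest work to ours is [13]. The proof of its XP result (Theorem 12 there) states a running time of $O^*((n+m)^{2m})$ for $n$ voters. That estimate undercounts the anonymous profiles, of which there are $\binom{n+m!-1}{n}$. Membership in XP is unaffected, but by Section 3.2 the stated time would put NP in quasi-polynomial time.

Koutecký and Talmon [16] obtain fixed-parameter algorithms for campaigning with alternating quantifiers through Presburger arithmetic. Their method can be applied to safe bribery, so our contribution lies in the tight bounds more than in membership in FPT. Linear descriptions of voting rules appear in [4], and we follow [15] in using $n$-fold integer programs. Lemma 8 is an effective form of the known description of the holes of an affine monoid; see Katthän [14]. Bach, Eisenbrand, Rothvoss and Weismantel [1] give a related quantitative decomposition.

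Labels of logarithmic length underlie doubly exponential lower bounds for graph problems [3, 18], and permutations are a standard source of the exponent $m\log m$ [17]. Encoding truth values by residues goes back to Stockmeyer and Meyer [22]. Reading residues with short formulas is a technique from lower bounds for Presburger arithmetic [9, 10]. Our main difficulty is that a briber may write arbitrary votes, which could destroy any such encoding. Each of our \$Bribery reductions therefore makes success force the relevant part of every new vote.

## 2 Preliminaries

An election has a set $\mathcal C$ of $m$ candidates and a profile $\mathcal P$ of $n$ unweighted votes, listed individually. A vote is a linear order on $\mathcal C$. We write $[k]=\{1,\dots,k\}$. The margin $vs(a,b)$ is the number of votes with $a\succ b$ minus the number with $b\succ a$.

Under *$k$-approval* a vote gives one point to each of its first $k$ candidates, and under *$k$-veto* to all but its last $k$. Under *Borda* it gives $m-i$ points to its $i$th candidate. The *maximin* score of $a$ is $\min_{b\ne a}vs(a,b)$. The *Copeland* score of $a$ counts 1 for each $b$ with $vs(a,b)>0$ and a fixed rational $\alpha\in[0,1]$ for each tie; our results hold for every such $\alpha$. Under these rules the highest score wins. The *simplified Bucklin* score of $a$ is the least $\ell$ such that more than $n/2$ votes have $a$ in their first $\ell$ positions, and the lowest score wins.

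Ties are broken by a fixed order $\succ_t$, which a reduction can choose by naming the candidates. We denote the winner by $r(\mathcal P)$.

### 2.1 Parameterized Complexity

A problem is fixed-parameter tractable (FPT) in $m$ if it can be solved in time $O^*(f(m))$ for a computable $f$. By the sparsification lemma [12], ETH implies that for some $\delta>0$, 3-SAT with at most $N$ variables and at most $N$ clauses cannot be solved in time $O(2^{\delta N})$.

We use two facts about integer programs. Bounds on entries refer to absolute values, and $\|\cdot\|$ is the maximum norm.

**Fact 2** ([20, Theorem 17.1]). *Let $Ay\le b$ be an integer system in $d$ variables, and let $\delta\ge1$ bound the subdeterminants of $[A\ b]$. The convex hull of its integer solutions is the sum of a polytope and a cone, both generated by integer vectors of norm at most $(d+1)\delta$.*

**Fact 3** ([5]). *Consider an integer program with bounded variables partitioned into blocks. Suppose it has at most one equation local to each block, $R$ further constraints, and constraint coefficients at most $\Delta$, where $R,\Delta\ge2$. Then a linear objective can be minimized in time $O^*((R\Delta)^{O(R^2)})$.*

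### 2.2 Problem Definition

The briber has an order $\succ_B$ on $\mathcal C$ with top candidate $c\neq r(\mathcal P)$. A candidate is *bad* if $\succ_B$ ranks her below $r(\mathcal P)$, and *good* otherwise. Candidates other than $c$ are *rivals*.

In \$Bribery each voter has a price, for which her vote can be replaced by any vote. A *hybrid* of a bribery is a profile in which some bribed voters cast their new votes and everyone else votes as in $\mathcal P$. In Shift Bribery, moving $c$ up by $s_i$ positions in vote $i$ costs $\pi_i(s_i)$, with $\pi_i(0)=0$. The hybrids of a shift vector $s$ arise from all vectors $0\le s'\le s$. Prices are nonnegative integers in binary.

**Definition 4** ([13]). A bribery is *successful* if $c$ wins under full compliance. It is *safe* if it is successful and no hybrid elects a bad candidate. **Safe \$Bribery** and **Safe Shift Bribery** ask whether a safe bribery exists within a given budget. **\$Bribery Is Safe** and **Shift Bribery Is Safe** ask whether a given bribery is safe.

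## 3 Results

We first fix a measure of the complexity of a rule. Let $t(\mathcal P)\in\mathbb N^{m!}$ count the votes of each kind.

**Definition 5.** A *cell* is a triple $(a,A,b)$ consisting of a candidate, an integer matrix with one column for each vote, and an integer vector. A profile $\mathcal P$ lies in the cell if $A\,t(\mathcal P)\le b$. A list of cells *describes* $r$ if $r(\mathcal P)=a$ holds exactly when $\mathcal P$ lies in some cell of $a$. The description has *size* $D\ge m$ if:

- it has at most $D$ cells and can be computed in time $2^{\mathrm{poly}(D)}$;
- each matrix has at most $D$ rows and at most $D$ distinct columns;
- all entries are at most $2^D$.

**Observation 6.** *There are descriptions of size $m^{O(k)}$ for $k$-approval and $k$-veto, $2^{O(m)}$ for simplified Bucklin, $2^{O(m\log m)}$ for Borda and maximin, and $2^{O(m^2)}$ for Copeland. Their cells have at most $m^2$ rows and entries at most $m$.*

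*Proof.* For the scoring rules, one cell for each $a$ compares her score with all others. A column depends only on the points that the vote awards.

For simplified Bucklin, take a cell for each pair $(a,\ell)$. It says that $a$ has a majority in the first $\ell$ positions, that no candidate preceding $a$ in $\succ_t$ does, and that no candidate following $a$ has a majority in the first $\ell-1$ positions. Its columns lie in $\{\pm1\}^m$.

For maximin, take a cell for each $a$ and each choice of an opponent $f(b)$ for every $b\neq a$. It says that $vs(b,f(b))\le vs(a,d)$ for all $b,d\ne a$, strictly if $b\succ_t a$. For Copeland, take a cell for each pattern of signs of the margins. ∎

**Observation 7.** *For these rules, \$Bribery, Shift Bribery and both Is Safe problems can be solved in time $O^*(2^{\mathrm{poly}(m)})$.*

*Proof.* As in [15], give each voter a block of variables. Ours are 0/1 variables that sum to 1 and select one of her permitted votes. By Fact 3 we can find the cheapest way to reach a given cell, or learn that there is none. Do this for each cell of $c$ or, to check safety, for each cell of a bad candidate. ∎

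### 3.1 Algorithmic Results

Safety asserts that certain integer programs are infeasible. The next lemma gives linear certificates of infeasibility, drawn from a list that does not depend on the right-hand side. We write $W_I$ for the columns of $W$ indexed by $I$.

**Lemma 8.** *Let $W$ be an integer matrix with at most $d$ rows, at most $d$ columns and entries at most $\Delta$, where $\Delta\geq 1$. Let $S$ be the set of nonnegative integer combinations of its columns, and put $\Gamma=((d+1)\Delta)^{d+3}$. An integer vector $u$ lies outside $S$ if and only if one of the following holds.*

1. *$h^{\mathsf T}u\le-1$ for an integer vector $h$ with $h^{\mathsf T}W\ge0$ and $\|h\|\le\Gamma$.*
2. *$u$ lies in a set $\rho+W_I\mathbb Z^I$ that is disjoint from $S$, where $\rho$ is an integer vector with $\|\rho\|\le\Gamma^{d+1}$.*

*All such vectors $h$ and pairs $(I,\rho)$ can be listed in time $2^{\mathrm{poly}(d,\log\Delta)}$.*

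*Proof.* Each condition clearly implies $u\notin S$. Conversely, let $u\notin S$. Suppose first that $Wy=u$ has no nonnegative real solution. By Farkas' lemma, some member of the cone $\{h:h^{\mathsf T}W\ge0\}$ is negative on $u$. So is one of the generators given by Fact 2, and condition 1 holds.

Otherwise let $W\bar y=u$ with $\bar y\ge0$. For some $\theta\in\{1,\Gamma,\dots,\Gamma^d\}$, no coordinate of $\bar y$ lies in $[\theta,\Gamma\theta)$. Let $I=\{i:\bar y_i\ge\Gamma\theta\}$. Put $\kappa_i=\lfloor\bar y_i\rfloor$ for $i\in I$ and $\kappa_i=0$ otherwise. Then $\rho=u-W\kappa=W(\bar y-\kappa)$ has norm at most $d\Delta\theta\le\Gamma^{d+1}$.

Suppose that $\rho+W_I\mathbb Z^I$ meets $S$. Then $Wy=\rho$ has an integer solution that is nonnegative outside $I$. By Fact 2 it has one with
$$\|y\|\le(d+1)\,(d+1)!\,\Delta^d\cdot d\Delta\theta\le\Gamma\theta .$$
Hence $y+\kappa\ge0$ and $W(y+\kappa)=u$, a contradiction. So condition 2 holds.

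To list the certificates, try all $h$, $I$ and $\rho$. By the same estimate, disjointness can be tested by trying all $y$ of norm at most $\Gamma^{d+2}$. ∎

**Theorem 9.** *For a rule with a description of size $D$, Safe \$Bribery can be solved in time $O^*(2^{\mathrm{poly}(D)})$, and Safe Shift Bribery in time $O^*(2^{\mathrm{poly}(D+m!)})$.*

*Proof.* For Shift Bribery, first increase $D$ to at least $m!$. An *offer* to a voter is a new vote or a shift. Leaving her alone counts as an offer of price 0.

Fix a cell $(a,A,b)$ of a bad candidate. The *footprint* of an offer is the set of column vectors of $A$ belonging to the votes that the voter may cast in response. There are at most $D^2$ possible footprints. Let $z_F$ be the number of voters whose offer has footprint $F$. Some hybrid lies in the cell if and only if the system
$$\sum_{v\in F}y_{F,v}=z_F\quad\text{for all }F,\qquad \sum_F\sum_{v\in F}y_{F,v}\,v+y'=b$$
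has a nonnegative integer solution $(y,y')$. Its matrix $W$ does not depend on the bribery, and it has $\mathrm{poly}(D)$ rows and columns. By Lemma 8, all hybrids avoid the cell exactly when $(z,b)$ satisfies one of $2^{\mathrm{poly}(D)}$ certificates.

Guess one certificate for every cell of a bad candidate, and guess a cell of $c$ for the fully bribed profile. There are $2^{\mathrm{poly}(D)}$ guesses. For each, form an integer program with one block of 0/1 variables per voter, selecting her offer. Every $z_F$ is linear in these variables.

A certificate of the first kind adds one inequality. One of the second kind adds the equations $(z,b)=\rho+W_I\kappa$ with new integer variables $\kappa$, which we can bound by Fact 2. The cell of $c$ adds at most $D$ inequalities. In total there are $\mathrm{poly}(D)$ global constraints with coefficients at most $2^{\mathrm{poly}(D)}$. Minimize the total price using Fact 3.

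Every feasible solution is a safe bribery, and every safe bribery is feasible for some guess. ∎

**Corollary 10.** *The upper bounds for Safe \$Bribery in Theorem 1 and Table 1 hold. For Borda, Copeland and maximin, Safe Shift Bribery can be solved in time $O^*(2^{2^{O(m\log m)}})$.*

This follows from Observation 6. For Copeland, shifts change only the margins involving $c$, so only $3^{m-1}$ cells need to be kept.

**Theorem 11.** *For Borda with nondecreasing price functions, Safe Shift Bribery can be solved in time $O^*(2^{\mathrm{poly}(m)})$.*

*Proof.* A successful vector below a safe one is safe and no more expensive. So it suffices to search among the minimal successful vectors $s$. For a bad candidate $x$, let $s^x$ be the largest vector with $s^x\le s$ under which $c$ passes $x$ in no vote. We claim that $s$ is minimal successful and safe if and only if:

- (a) $c$ wins at $s$;
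- (b) undoing any one unit shift elects a good rival;
- (c) no bad candidate $x$ wins at $s^x$.

Necessity is clear. Further shifts preserve success, so (a) and (b) imply that $c$ wins at no vector strictly below $s$. Suppose that a bad $x$ wins at some $s'\le s$. She also wins at $\min(s',s^x)$, because in each changed vote she gains one point and nobody gains more. Move from there to $s^x$ by unit shifts. The score of $x$ stays fixed and no rival gains. By (c), $x$ stops winning at some step, and the new winner must be $c$. That step therefore ends at $s$, which contradicts (b).

Undoing a unit shift transfers a point from $c$ to the candidate whom $c$ passed last in that vote. Guess the set of these candidates, and permit only shifts that are zero or end by passing one of them. Also guess the at most $2m$ winners in (b) and (c). The conditions become $O(m^2)$ linear inequalities with coefficients $O(m)$, and Fact 3 applies. ∎

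### 3.2 Hardness Results

Each reduction has *active* voters, who encode the instance, and *setup* voters, who adjust the totals. It also has a candidate $x$ such that $r(\mathcal P)\notin\{c,x\}$. The briber ranks $r(\mathcal P)$ second to last and $x$ last, so $x$ is the only bad candidate. In all \$Bribery reductions, every price is 1 and the budget is denoted by $K$.

We obtain setup voters from a variant of McGarvey's construction [19].

**Lemma 12.** *Let $F$ be a set of at least four candidates. Any profile can be extended to one with prescribed margins, all of the same parity, by adding votes that begin and end with members of $F$. If the old and new margins are at most $M$, then $O(m^2(M+1))$ votes suffice.*

*Proof.* One such vote corrects the parity if necessary. To raise only $vs(a,b)$ by 2, take distinct $f,f'\in F\setminus\{a,b\}$ and an order $\overrightarrow X$ of the remaining candidates. Add $f\succ a\succ b\succ\overrightarrow X\succ f'$ and $f'\succ\overleftarrow X\succ a\succ b\succ f$. ∎

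For Copeland we declare some pairwise contests *live*. All other contests get odd margins too large for the briber to overturn, oriented by the next lemma.

**Lemma 13.** *Take $m_0$ candidates, a set of live contests among them, and a set of contenders $a$ with integer offsets $0\le o(a)\le m_0$. Put $T=5m_0$. We can add $6m_0+1$ candidates and orient the non-live contests so that each contender $a$ wins exactly $T-o(a)$ of them, and every other candidate has score below $T$ however the live contests end.*

*Proof.* Orient the non-live contests among the old candidates arbitrarily. Let the new candidates form a regular tournament. Each contender beats as many new candidates as she needs, which is between $3m_0$ and $5m_0$. New candidates win all remaining contests against old ones. A new candidate then has score at most $4m_0$, and an old non-contender at most $m_0$. ∎

We reduce from the following problem. It is Balanced Complete Bipartite Subgraph [8, GT24] in the bipartite complement, and is therefore NP-complete.

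**Definition 14** (Bipartite Independent Set). Given $E\subseteq[N]\times[N]$ and an integer $h$, decide whether there are $I,J\subseteq[N]$ with $|I|=|J|=h$ and $(I\times J)\cap E=\emptyset$.

We may assume that $8\le h\le N$ and $E\ne\emptyset$. The active voters include a *left voter* for each $i\in[N]$, a *right voter* for each $j\in[N]$, and an *edge voter* for each $(i,j)\in E$. They form classes 1, 2 and 3. The *quotas* are $n_1=n_2=h$ and $n_3$, the size of class 3. A *triangle* consists of an edge voter $(i,j)$, left voter $i$ and right voter $j$. The instance is a YES instance exactly when some triangle-free set of voters has $n_s$ members in each class $s\in[3]$.

Two of our theorems use the following encoding. Let $k=\lceil\log_2N\rceil$. Let $U$ consist of tags $t_1,t_2,t_3$ and two disjoint copies $U_1,U_2$ of $[k]\times\{0,1\}$. Let $X_s(i)\subseteq U_s$ consist of the pairs $(j,\beta)$ such that bit $j$ of $i-1$ is $\beta$. Give each voter $v$ a set $S_v$ as follows.

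- Voter $i$ of class $s\le2$ gets $X_s(i)\cup\{t_s\}$.
- Edge voter $(i,j)$ gets $(U_1\setminus X_1(i))\cup(U_2\setminus X_2(j))\cup\{t_3\}$.
- For each $u\in U$, we add $2N$ voters with $S_v=\{u\}$ to class 3, increasing $n_3$ accordingly.

**Lemma 15.** *The sets of at most three voters cover $U$ if and only if these voters form a triangle.*

*Proof.* A triangle covers $U$. Conversely, no set contains two tags, so a cover has exactly one set for each tag. Their sizes are at most $k+1$, $k+1$ and $2k+1$, and these bounds sum to $|U|$. Hence the sets are disjoint and none is a singleton. Disjointness forces the labels to agree. ∎

**Theorem 16.** *For simplified Bucklin, Safe \$Bribery is NP-hard with unit prices and $m=O(\log n)$.*

*Proof.* Use the encoding above. Let $n_0$ be the number of active voters, and put $K=n_1+n_2+n_3$, $p=|U|$, $\ell=2p+5$ and $H=8n_0$. The candidates are $U$, $c,x,z_1,z_2,z_3$, and three groups of $\ell$ fillers. The order $\succ_t$ begins with $U$ and the $z_s$.

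Call positions $1,\dots,p$ the *front* and positions $p+2,\dots,\ell-1$ the *middle*. Within the first $\ell$ positions of an original vote, members of $U$ occur only in the front or middle, the $z_s$ only in the middle, $x$ only at position $p+1$, and $c$ only at position $\ell$. Unused positions take fillers from one group, and the groups rotate from vote to vote.

An active voter $v$ of class $s$ has $S_v$ in the front, $x$ at position $p+1$, and $(U\setminus S_v)\cup\{z_s\}$ in the middle. Add $15n_0$ setup voters, so that $n=2H$, to obtain these totals.

| Event | Number of votes |
|---|---|
| $u\in U$ in the front | $H+1$ |
| $u\in U$ in the middle | $K-1$ |
| $z_s$ in the middle | $H+n_s$ |
| $x$ at position $p+1$ | $H+4$ |
| $c$ at position $\ell$ | $H+K+1$ |

The active voters exceed none of these totals; in the second row they contribute at most $n_0-2N\le K-1$. No candidate needs more than $10n_0$ setup votes. We can therefore split the setup voters into three equal parts and keep $t_s$ out of the first $\ell$ positions in part $s$.

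A member of $U$ wins $\mathcal P$. After any change of at most $K$ votes, $c$ has score exactly $\ell$, and each filler is in the first $\ell$ positions of at most $7n_0$ votes.

⟹: Take a triangle-free set meeting the quotas, and ask its voters to rank $\ell$ fillers first. Then only $c$ has a majority in the first $\ell$ positions, so $c$ wins. If $x$ wins a hybrid, her score is at most $\ell$. So at most three voters comply, and her score is $p+1$. No $u\in U$ can then have a majority in the front, so the complying voters cover $U$. This contradicts Lemma 15.

⟸: Take a safe bribery within the budget. Each $u\in U$ must lose $K$ appearances in the first $\ell$ positions. Thus $K$ voters are bribed, each had all of $U$ in these positions, and each now has none of $U$ there. In particular they are all active. Since $z_s$ must lose $n_s$ appearances, the quotas are met. If exactly the voters of a triangle comply, then $x$ alone has a majority in the first $p+1$ positions. So the bribed set is triangle-free. ∎

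For the next two rules we label vertices by permutations instead of sets.

**Theorem 17.** *For Borda, Safe \$Bribery is NP-hard with unit prices and $m=O(\log n/\log\log n)$.*

*Proof.* Let $k$ be least with $k!\ge Nk^3$. By enumeration and the pigeonhole principle, find distinct permutations $\sigma_1,\dots,\sigma_N$ of $[k]$ with the same value of $\sum_t t\sigma_i(t)$. Besides the left, right and edge voters, there is a single voter of class 4, and a voter of class 5 for each pair $(i_1,i_2)\notin E$. Put $K=3h+|E|+1$.

There are $7k+34$ rivals. The *rank* of a rival in a vote is her position among the rivals, counted from the bottom. Define a vote $q$ with $c$ first and these ranks, for $j\in[5]$ and $t\in[k]$.

| Rival $a$ | $z_j$ | $z'_j$ | $a^1_t$ | $a^2_t$ | $g_j$ | $x$ |
|---|---|---|---|---|---|---|
| $q(a)$ | $2j-1$ | $2j$ | $10+t$ | $10+3k+t$ | $10+5k+3j$ | $28+5k$ |

The other rivals are dummies. The $G=2k+6$ candidates $a^s_t,g_j,x$ form the *core*. The order $\succ_t$ begins with $c,x$.

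An active voter $v$ of class $j$ ranks $c$ last. She fills ranks $1,\dots,10$ as in $q$, except that she swaps $z_j$ and $z'_j$. She gives each core candidate $a$ the rank $q(a)+G+d_v(a)$, where $d_v(x)=0$ and
$$d_v(a^s_t)=\begin{cases}\sigma_i(t)-t&\text{for voter $i$ of class $s$,}\\ 0&\text{for voters of class $3-s$,}\\ k+1-\sigma_{i_s}(t)-t&\text{for voter $(i_1,i_2)$ of class 3 or 5,}\\ 2t-k-1&\text{for the voter of class 4.}\end{cases}$$
For $i\in[5]$, we set $d_v(g_i)=1$ in class $i$. For $i\le4$, we set $d_v(g_i)=-1$ in the class that follows $i$ in the cyclic order $1,2,3,4$. All other values $d_v(g_i)$ are 0.

These ranks are distinct and lie in $[11,7k+34]$, because $t\mapsto t+d_v(a^s_t)$ is injective with values in $[2-k,2k-1]$. The dummies fill the remaining ranks in the order of $q$. A dummy's rank depends only on the class of $v$, and differs from her rank in $q$ by at most $G$.

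Let $\mathcal R$ be the following list of $K$ votes: all votes of classes 3 and 4, and $h$ copies each of the votes of left voter 1, of right voter 1, and of the class 5 vote that the formulas define for the pair $(1,1)$. Apply Lemma 12, with $F$ the dummies, to make the margins of $\mathcal P$ equal to those of $\mathcal R$ minus $K$ times those of $q$. Margins determine Borda scores up to a common constant. So, writing $\mathrm{sc}$ for score vectors,
$$\mathrm{sc}(\mathcal P)-\mathrm{sc}(\mathcal R)+K\,\mathrm{sc}(q)\ \text{ is a constant vector.}\tag{1}$$
In $\mathcal P$, $g_5$ is ahead of $x$, who is ahead of $c$.

*Claim.* Suppose that active voters are bribed to vote $q$ and that all candidates then tie. Let $Z$ be the set of bribed voters who do not comply. Then $x$ wins if and only if $Z$ consists of a triangle and the voter of class 4.

If $Z$ is empty, $c$ wins. Otherwise, compared with full compliance, $c$ loses points, a core candidate $a$ gains $|Z|(G+1)+\sum_{v\in Z}d_v(a)$, and any other rival gains at most $|Z|(G+1)$. So $x$ wins exactly when $\sum_{v\in Z}d_v(a)\le0$ throughout the core. For $g_5$ this excludes class 5. For $g_1,\dots,g_4$ it says that classes 1 to 4 contribute equally, and hence one voter each. For the $a^s_t$ it then says that $\sigma_i\le\sigma_{i_s}$ pointwise, where $i$ is the voter of class $s$ and $(i_1,i_2)$ is the edge voter. This means $i=i_s$, which proves the claim.

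⟹: Given a solution $I,J$, bribe their voters, all of classes 3 and 4, and the class 5 voters of a perfect matching between $I$ and $J$. The permutations cancel along the matching, so these $K$ votes have total score vector $\mathrm{sc}(\mathcal R)$. Ask all of them to vote $q$. By (1) all candidates tie and $c$ wins. By the claim, the bribery is safe.

⟸: For weights $\lambda(a)>0$ that strictly decrease with $q(a)$, define for a vote $p$
$$\phi(p)=\sum_{a\ne c}\lambda(a)\bigl(\mathrm{sc}_p(c)-\mathrm{sc}_p(a)\bigr),$$
and extend $\phi$ additively to profiles. By the rearrangement inequality, $q$ is the unique vote that maximizes $\phi$.

Take $\lambda=\Lambda+\mu$ for a constant $\Lambda$, with $\mu(a)=-q(a)$ when $q(a)>10$. By the choice of the $\sigma_i$, the contribution of these rivals to $\phi$ of an active vote depends only on its class. The swap in class $j$ contributes $-(\mu(z_j)-\mu(z'_j))$. These five differences can be any positive numbers, so we choose them to give all active votes, and all votes of $\mathcal R$, a common value $\phi_0$. The constant $\Lambda$ contributes $\Lambda\bigl(m\,\mathrm{sc}_p(c)-\binom m2\bigr)$. No setup vote ranks $c$ last, so for large $\Lambda$ all setup votes have value above $\phi_0$.

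By (1), $\phi(\mathcal P)=-K(\phi(q)-\phi_0)$. A successful bribery needs $\phi\ge0$. Hence it changes exactly $K$ active votes to $q$ and reaches $\phi=0$, so all candidates tie. By (1) the original bribed votes have score vector $\mathrm{sc}(\mathcal R)$. The scores of the $z_j$ show that each class occurs as often as in $\mathcal R$. So the quotas are met and the voter of class 4 is bribed. If the bribery is safe, the claim shows that it contains no triangle. ∎

For maximin we *list* some ordered pairs $(a,b)$, at least one for each $a$ and never both $(a,b)$ and $(b,a)$. Each listed pair has an integer *level*, and its margin is twice the level minus a common even number. Pairs listed in neither order have margin 0. We take the common number polynomially large, so that listed pairs determine all maximin scores after any affordable bribery. A voter who changes $a\succ b$ to $b\succ a$ lowers the level of $(a,b)$ by one. The level of a candidate $a$ is the least level of a listed pair $(a,b)$, and the highest level wins.

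**Theorem 18.** *For maximin, Safe \$Bribery is NP-hard with unit prices and $m=O(\log n/\log\log n)$.*

*Proof.* Let $k$ be least with $k!\ge N$, and take distinct permutations $\sigma_1,\dots,\sigma_N$ of $[k]$. Put $K=2h+|E|\ge17$. The candidates are $c,x,g,z_1,z_2,d_1,\dots,d_4$, *markers* $a_1,\dots,a_k$, and *blockers* $u_1,u_2,u_3$ and $b^s_j$ for $s\in[2]$, $j\in[k]$. In $\succ_t$, $c$ is first and $x$ is last.

An active voter of class $s$ votes as follows, with $z_s$ omitted when $s=3$:
$$d_1\succ\dots\succ d_4\succ x\succ u_s\succ z_s\succ\text{segment}\succ\text{other blockers}\succ g\succ\text{other }z\text{'s}\succ c .$$
For voter $i$ of class $s\le2$, the segment is $a_1\succ\dots\succ a_k$ with each $b^s_j$ inserted in the gap before $a_{\sigma_i(j)}$. For edge voter $(i_1,i_2)$, it is $a_k\succ\dots\succ a_1$ with each $b^s_j$, for both values of $s$, inserted in the gap before $a_{\sigma_{i_s}(j)}$. So these two voters both rank $b^s_j$ above $a_t$ exactly when
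$$\sigma_i(j)\le t\le\sigma_{i_s}(j).\tag{2}$$
Apply Lemma 12 with $F=\{d_1,\dots,d_4\}$ to obtain these levels.

| Pair | Level | Pair | Level |
|---|---|---|---|
| $(c,d_i)$ | $-K$ | $(a_{t+1},a_t)$ | $n_3=\lvert E\rvert$ |
| $(x,d_1)$ | $K-3$ | $(g,a_k)$ | $0$ |
| $(x,c)$ | $K$ | $(b,g)$, $b$ a blocker | $K$ |
| $(d_i,g)$, $(a_1,g)$ | $-2K$ | $(b^s_j,a_t)$ | $K-2$ |
| $(z_s,g)$ | $h$ | $(u_s,a_1)$ | $K-3$ |

Some $b^s_j$ wins $\mathcal P$.

⟹: Ask a triangle-free set meeting the quotas to vote
$$c\succ d_1\succ\dots\succ d_4\succ a_1\succ\dots\succ a_k\succ g\succ\cdots.$$
Then $c$ has level 0 and no rival has more, so $c$ wins. Suppose that $x$ wins when $y$ voters comply. Her level is $\min(K-3,K-y)$, and each $(b,g)$ has level $K-y$. So every blocker has a pair with a marker whose level is strictly below that of $x$.

For $u_s$, this requires at least $\max(1,y-2)$ complying voters of class $s$. Hence $y=3$, with one voter from each class. For $b^s_j$, it then requires some $t$ satisfying (2). Thus $\sigma_i\le\sigma_{i_s}$ pointwise, and the three voters form a triangle. This is a contradiction.

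⟸: Take a safe bribery within the budget, and let it bribe $\nu$ setup voters. At least $\nu/4$ of them originally rank the same $d_i$ last, so $c$ ends at level at most $-\nu/4$. Since $x$ ends at level at least $-3$, we have $\nu\le12$. Only setup voters can lower $(x,d_1)$, so $x$ in fact ends at level at least 0. Therefore $\nu=0$, exactly $K$ voters are bribed, $c$ ends at level 0, and every rival ends at level at most 0.

The candidates $z_1,z_2,a_2$ now force the quotas. Only edge voters can lower $(a_{t+1},a_t)$, and no active voter can lower $(g,a_k)$. So every new vote has $a_1\succ\dots\succ a_k\succ g$. For each blocker $b$, at least $h$ bribed voters originally rank $b$ below all markers. Her pairs with markers therefore stay at level at least $h-3>0$. Hence $(b,g)$ must fall by $K$, and every new vote ranks all markers above all blockers.

Suppose that exactly the voters of a triangle comply. Then $x$ has level at least $K-3$. Each $u_s$ has level at most $K-4$, and by (2) so does each $b^s_j$. Every other candidate has level at most $\max(h,|E|)+3<K-3$. So $x$ wins. Hence the bribed set is triangle-free. ∎

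**Theorem 19.** *For Copeland and maximin, Safe Shift Bribery is NP-hard with $m=O(\log n)$, nondecreasing prices in $\{0,1\}$ and budget 0.*

*Proof.* Use the encoding of Lemma 15, with candidates $U\cup\{c,x,z_1,z_2,z_3\}$. The order $\succ_t$ begins with $c$, then $U$, then $x$. An active voter $v$ of class $s$ votes
$$z_s\succ\overrightarrow{S_v}\succ x\succ c\succ\cdots,$$
and all her shifts are free. Every nonzero shift of a setup voter costs 1.

For Copeland, the live contests have $vs(u,c)=1$ for $u\in U$, $vs(x,c)=7$ and $vs(z_s,c)=2n_s-1$. Apply Lemmas 13 and 12 with all the named candidates as contenders, with offset $|U|+4$ for $c$ and offset 0 for the others. Then $c$ wins exactly when she wins all $|U|+4$ live contests.

For maximin, list each $(u,c)$ at level 0, $(x,t_1)$ at 0, $(x,c)$ at 3, $(z_s,x)$ at $-1$, and $(c,z_s)$ at $-1-n_s$. Under both rules, a member of $U$ wins $\mathcal P$.

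⟹: Shift $c$ to the top in a triangle-free set meeting the quotas. Then $c$ passes every $u\in U$, passes $x$ at least four times, and passes $z_s$ exactly $n_s$ times. So $c$ wins. Suppose that $x$ wins a hybrid in which $y$ voters shift at all. For Copeland, this requires that $y\le3$ and that every $u\in U$ is passed. For maximin, every $u$ must be passed at least $\max(1,y-2)$ times, and the tags give $y=3$. Both cases contradict Lemma 15.

⟸: Under both rules, success requires $c$ to pass each $z_s$ at least $n_s$ times. So at least $n_s$ voters of class $s$ are asked to put $c$ first. If a triangle among them does so and nobody else shifts, $x$ wins. Hence a safe bribery yields a solution. ∎

## 4 Parameterized Complexity Results

Compose the reductions above with a polynomial reduction from 3-SAT. If $m=O(\log N)$, then $2^{o(m)}=N^{o(1)}$. If $m=O(\log N/\log\log N)$, then $2^{o(m\log m)}=N^{o(1)}$. This gives the following.

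**Corollary 20.** *Assume ETH. Safe \$Bribery with unit prices cannot be solved in time $O^*(2^{2^{o(m)}})$ for simplified Bucklin, nor in time $O^*(2^{2^{o(m\log m)}})$ for Borda or maximin. Safe Shift Bribery cannot be solved in time $O^*(2^{2^{o(m)}})$ for Copeland or maximin.*

The Copeland bound of Theorem 1 needs $m=O(\sqrt{\log N})$. There are then only $N^{o(1)}$ different votes, too few to label the variables of a formula. We instead store the formula in the margins and the assignment in the numbers of bribed voters. The $\Theta(m^2)$ pairwise contests check an arithmetic computation that finds a falsified clause.

**Definition 21.** A *counting system* has integer variables $\xi\in[0,M_\xi]$ with $M_\xi\ge1$, each designated *outer* or *inner*. A *bit* is a variable with $M_\xi=1$. The constraints are:

- *inequalities* $\sum\pm\xi\ge t$ on at most three distinct variables, each satisfiable by itself;
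- *links* $\xi=M_\xi\beta$, where $\beta$ is a bit distinct from $\xi$.

Each variable occurs in $O(1)$ constraints. An outer variable occurs only in two inequalities, which equate it with an inner variable of the same range. An assignment to the outer variables is *blocking* if it extends to no solution.

**Lemma 22.** *Fix $\varepsilon>0$ and let $N$ be large. From a 3-CNF formula with at most $N$ variables and at most $N$ clauses, we can compute in polynomial time a counting system with $O_\varepsilon(\log N)$ variables and all $M_\xi\le2^{\varepsilon N}$. It has a blocking assignment if and only if the formula is satisfiable.*

*Proof.* We may assume that each clause has three literals, possibly repeated, and that some assignment falsifies the formula. Give the $i$th Boolean variable the $i$th prime $p_i\le N^2$. Put
$$L=6\lceil\log_2(N^2+1)\rceil+3,\qquad S=\lceil2(L+1)/\varepsilon\rceil,\qquad M=2^{(L+1)\lceil N/S\rceil}.$$
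Split the Boolean variables into $S$ groups of size at most $\lceil N/S\rceil$, and do the same for the clauses.

The *description* of a clause is an $L$-bit number. For each literal it records the group of its variable, the prime of its variable, and a bit that is 1 if the literal is negated. Give each clause its own prime in $[2^L,2^{L+1})$. There are enough by Chebyshev's estimates, and a sieve finds them in time $N^{O(1)}$. Let $\Pi_s$ be the product of the primes of clause group $s$. By the Chinese remainder theorem, compute $0\le\Theta_s<\Pi_s\le M$ whose remainder modulo each of these primes is the description of the corresponding clause.

The outer variables are $z_1,\dots,z_S\in[0,M]$. They encode the truth assignment in which variable $i$ of group $s$ is false exactly when $p_i$ divides $z_s$. Every truth assignment has such an encoding.

We first allow equations and inequalities between sums of *terms*. A term is a variable, a nonnegative constant, or a positive constant times a bit. We need two gadgets.

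*Remainder.* Let $X\in[0,M]$, and let $p=\sum_{j=0}^L2^j\beta_j>0$ be given by bits. Put $M'=2^LM$, and take variables $q_j,w_j,\rho\in[0,M']$ with
$$q_{j+1}=q_j+q_j,\qquad w_j\le q_j,\qquad w_j\le M'\beta_j,\qquad q_j+M'\beta_j\le w_j+M',$$
$$X=\sum_jw_j+\rho,\qquad \rho+1\le\sum_j2^j\beta_j .$$
The first line forces $w_j=\beta_j2^jq_0$. So the gadget is solvable, and it forces $\rho=X\bmod p$. It has $O(L)$ terms.

*Selection.* Let $\chi\in[S]$ be given by bits. Take bits $\gamma_s$ and a variable $Z\in[0,M]$ with
$$\sum_s\gamma_s=1,\qquad\sum_ss\gamma_s=\chi,\qquad Z+M\gamma_s\le z_s+M,\qquad z_s+M\gamma_s\le Z+M .$$
This expresses $Z=z_\chi$ with $O(S)$ terms.

The inner variables now choose a clause group by bits $\gamma'_s$ that sum to 1, and set $\Pi=\sum_s\Pi_s\gamma'_s$ and $\Theta=\sum_s\Theta_s\gamma'_s$. They choose the bits of a number $\pi\in[2^L,2^{L+1})$ subject to $\Pi\bmod\pi=0$. A product of two clause primes is too large, so $\pi$ is the prime of a clause in the chosen group.

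Next they write $\Theta\bmod\pi$ in binary, which gives the description of that clause. For each of its three literals, with group $\chi$, prime $p$ and sign bit $\eta$, we require
$$\eta\le z_\chi\bmod p\le M\eta .$$
This says that the literal is false. So the outer values extend to a solution exactly when they falsify some clause. In total we have used $O(L+S)$ terms.

It remains to meet Definition 21. Replace each product of a constant and a bit by a linked variable. Evaluate long sums through new variables for the partial sums. Give each occurrence of a variable its own inner copy, and chain the variable and its copies by equations. Write each equation as two inequalities. The size remains $O(L+S)=O_\varepsilon(\log N)$, and every range is at most $O((L+S)M')\le2^{\varepsilon N}$. The system has a solution because some assignment falsifies the formula, so each inequality is satisfiable. ∎

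**Theorem 23.** *Assume ETH. For Copeland, Safe \$Bribery with unit prices cannot be solved in time $O^*(2^{2^{o(m^2)}})$.*

*Proof.* Take the counting system of Lemma 22. For each variable $\xi$, create two *types* $\xi^+$ and $\xi^-$, with $M_\xi$ active voters each. Put
$$H=\sum_\xi M_\xi,\qquad K_0=\sum_{\xi\text{ inner}}2M_\xi,\qquad K=K_0+\sum_{\xi\text{ outer}}M_\xi>H .$$

*Tests.* For a set $Y$ of active voters, let $y(\tau)$ count its voters of type $\tau$. We define the following tests on $Y$.

- Each variable has the *range test* $y(\xi^+)+y(\xi^-)\ge M_\xi$.
- Each inequality gives a test, obtained by replacing $+\xi$ with $y(\xi^+)$ and $-\xi$ with $y(\xi^-)-M_\xi$.
- Each link gives two tests, $y(\xi^+)+y(\beta^+)\ge M_\xi+1$ and $y(\xi^-)+y(\beta^-)\ge M_\xi+1$.

Every test says that $Y$ has at least $t$ voters of certain types. We discard tests with $t\le0$.

Suppose that $|Y|\le H$ and that $Y$ passes all range tests. Then $y(\xi^+)+y(\xi^-)=M_\xi$ for all $\xi$, and we say that $Y$ *encodes* the values $\xi=y(\xi^+)$. In that case an inequality holds exactly when its test passes. A link fails one of its two tests if it holds, and both otherwise.

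*Candidates.* Call the two tests of a link one *item*, and every other test an item by itself. Each variable occurs in $O(1)$ items. So we can colour the items with $O(1)$ colours such that items sharing a variable get different colours, and no colour contains both links and other items.

Let $k\ge2$ be least such that $k^2$ is at least the number of items. For each colour, create $k$ *row* candidates and $2k$ *column* candidates. Distribute the items of that colour among its rows, at most $k$ per row. Place each test at its own pair $(b,a)$, where $b$ is its row and $a$ is a column of the same colour. Let $j(b)$ be the number of links in row $b$.

Let $A$ be the set of all columns and $B$ the set of all rows. Add $R=|A|$ *pads* and candidates $c,x,g,e,e'$. The live contests are as follows.

| Contest | Margin |
|---|---|
| $g$ against each column | $2K-1$ |
| $g$ against each row | $1$ |
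| $b$ against $a$, for a test at $(b,a)$ with threshold $t$ | $2t-1$ |
| $x$ against each pad | $2H+1$ |
| row $b$ against $R-j(b)$ of the pads | $2H+1$ |
| $e$ against $e'$ | $2K_0-1$ |

Apply Lemma 13, with margin $2K+1$ on the non-live contests. The contenders are $g$, with offset $|B|$, and $c,x,e$ and the rows, with offset 0. So $c$ always has score $T$. All margins are odd, so no contest is ever tied. The order $\succ_t$ begins with $c,x$.

*Votes.* An active voter of type $\tau$ ranks $g$ first. Then, colour by colour, she ranks the columns followed by the rows, with one exception. Her type occurs in at most one test of the colour. If that test is at $(b,a)$, she puts $a$ last among the columns and $b$ first among the rows, and swaps these two. Next comes $x$, followed by $e\succ e'$ for an inner type or $e'\succ e$ for an outer type. The pads and the remaining candidates come last.

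Thus, for a test at $(b,a)$, the active voters with $b\succ a$ are exactly those whom the test counts. Lemma 12 with $F=A$ supplies the setup voters. In $\mathcal P$, $x$ has score $T+R$ and any row with a range test has more, so $r(\mathcal P)\notin\{c,x\}$.

We show that a blocking assignment exists if and only if a safe bribery exists within budget $K$.

⟹: Let $z$ be blocking. Bribe all voters of inner types. For each outer $\xi$, bribe $z_\xi$ voters of type $\xi^+$ and $M_\xi-z_\xi$ of type $\xi^-$. Ask these $K$ voters to vote
$$\text{pads}\succ\overrightarrow A\succ g\succ\overrightarrow B\succ x\succ e'\succ e\succ\cdots .$$
The bribed set passes every test. This is immediate for range tests and links. An inequality on inner variables passes because it is satisfiable and all its types are fully bribed. In an inequality with an outer variable, the inner type alone reaches the threshold. So $x$, $e$ and the rows lose all their live contests, and $g$ wins only those against the rows. Every contender has score $T$, and $c$ wins.

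Suppose that $x$ wins when the set $Y$ complies. She needs a score above $T$, so $|Y|\le H$ and her score is $T+R$. Row $b$ has score $T+R-j(b)$ plus the number of its failed tests. Hence at most $j(b)$ tests fail in row $b$. All tests in rows without links therefore pass, so $Y$ encodes values that satisfy all inequalities. Each link fails at least one test, hence exactly one, so all links hold. Finally, $Y$ contains all $M_\xi$ bribed voters of each outer variable $\xi$. So $Y$ encodes a solution extending $z$, a contradiction.

⟸: Take a safe bribery within the budget. For $c$ to win, $e$ and every row must lose all their live contests. Then $g$ beats all rows, so she must lose to all columns. Hence $K$ voters are bribed, and each of them moves $g$ from above all columns to below all columns. Setup votes begin with a column, so all bribed voters are active.

These voters originally rank $g$ above every row $b$, and $vs(g,b)=1$ must stay positive. So they still rank $g$ above every row. Consequently every new vote ranks all columns above all rows. In any hybrid, each row loses to $g$, and $b$ loses the live contest $(b,a)$ exactly when the complying set passes its test.

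Since $e$ loses to $e'$, all $K_0$ voters of inner types are bribed. The bribed set passes the range tests and has size $K$, so it contains exactly $M_\xi$ voters for each outer $\xi$. Let $z_\xi$ be the number of them of type $\xi^+$.

Suppose that $z$ extends to a solution. Then some set $Y$ of $H$ bribed voters encodes that solution. Let exactly $Y$ comply. No contest against a pad changes its winner, so $x$ has score $T+R$. Row $b$ fails exactly $j(b)$ tests and also has score $T+R$. The scores of $g$ and $e$ are at most $T+R$, and all other scores are at most $T$. So $x$ wins, contradicting safety. Hence $z$ is blocking.

*Running time.* We have $m=O(k)=O_\varepsilon(\sqrt{\log N})$ and $n=O(m^2H)\le2^{2\varepsilon N}$ for large $N$. An algorithm with running time $O^*(2^{2^{o(m^2)}})$ would therefore decide the formula in time $2^{N^{o(1)}}\cdot2^{C\varepsilon N}$, where $C$ does not depend on $\varepsilon$. For small $\varepsilon$ this contradicts ETH. ∎

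Corollaries 10 and 20 and Theorem 23 together prove Theorem 1.

## 5 Conclusion

Under ETH, we have determined the dependence of Safe \$Bribery on the number of candidates for simplified Bucklin, Borda, maximin and Copeland, up to a constant factor in the second exponent. For each rule, finding a bribery and checking its safety take single-exponential time, but finding a safe bribery takes doubly exponential time. The second exponent separates these rules into three levels.

For Safe Shift Bribery under Copeland and maximin, our bounds leave a factor of $\log m$ in the second exponent. It is also open which scoring rules, beyond those in Table 1, admit single-exponential algorithms for Safe \$Bribery.

## References

[1] E. Bach, F. Eisenbrand, T. Rothvoss, R. Weismantel. Forall-exist statements in pseudopolynomial time. arXiv:2311.07214.

[2] R. Bredereck, J. Chen, P. Faliszewski, J. Guo, R. Niedermeier, G. Woeginger. Parameterized algorithmics for computational social choice: nine research challenges. *Tsinghua Science and Technology*, 2014.

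[3] M. Cygan, M. Pilipczuk, M. Pilipczuk. Known algorithms for edge clique cover are probably optimal. *SIAM Journal on Computing*, 2016.

[4] B. Dorn, I. Schlotter. Multivariate complexity analysis of swap bribery. *Algorithmica*, 2012.

[5] F. Eisenbrand, C. Hunkenschröder, K.-M. Klein. Faster algorithms for integer programs with block structure. *ICALP*, 2018.

[6] E. Elkind, P. Faliszewski, A. Slinko. Swap bribery. *SAGT*, 2009.

[7] P. Faliszewski, E. Hemaspaandra, L. Hemaspaandra. How hard is bribery in elections? *Journal of Artificial Intelligence Research*, 2009.

[8] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] E. Grädel. Dominoes and the complexity of subclasses of logical theories. *Annals of Pure and Applied Logic*, 1989.

[10] C. Haase. Subclasses of Presburger arithmetic and the weak EXP hierarchy. *CSL-LICS*, 2014.

[11] N. Hazon, E. Elkind. Complexity of safe strategic voting. *SAGT*, 2010.

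[12] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

[13] N. Karia, F. Mallick, P. Dey. How hard is safe bribery? *AAMAS*, 2022. arXiv:2201.10383.

[14] L. Katthän. Non-normal affine monoids. arXiv:1209.6258.

[15] D. Knop, M. Koutecký, M. Mnich. Voting and bribing in single-exponential time. arXiv:1812.01852.

[16] M. Koutecký, N. Talmon. Multi-party campaigning. *AAAI*, 2021. arXiv:2005.04455.

[17] D. Lokshtanov, D. Marx, S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 2018.

[18] D. Marx, V. Mitsou. Double-exponential and triple-exponential bounds for choosability problems parameterized by treewidth. *ICALP*, 2016.

[19] D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.

[20] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

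[21] A. Slinko, S. White. Is it ever safe to vote strategically? *Social Choice and Welfare*, 2014.

[22] L. Stockmeyer, A. Meyer. Word problems requiring exponential time. *STOC*, 1973.
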